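# Quaternion analogs of the Fermi-sphere point process, chirality, and the special role of three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermi-sphere point process extends the bulk statistics of the Gaussian unitary ensemble to $\mathbb R^d$. We ask whether the symplectic ensemble has an isotropic counterpart of the same kind, with a Hermitian quaternion kernel. For $d=2$ and $3$ we construct one, the "Weyl-sphere" process, and give all of its correlation functions. It is hyperuniform and not determinantal, and its number variance in large balls is $2^{-1/d}$ times that of the Fermi-sphere process to leading order. For $d=3$ it differs from its mirror image. We then classify, for $d\ge3$, all processes that have a real-analytic Hermitian quaternion kernel and a law invariant under translations and rotations. For $d\ge4$ they are all determinantal. The factor $2^{-1/d}$ is optimal among continuous translation-invariant Hermitian quaternion kernels, and for $d=3$ the only isotropic optimizers are the Weyl-sphere process and its mirror image. Finally, for $d=3$ we express the probability of a spherical cavity of radius $r$ through gap probabilities of conditioned sine processes. We show that it equals $\exp[-\frac{31}{3840}(K_Wr)^4+O(r^3)]$, where $K_W^3=12\pi^2$ at unit density.

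*Keywords:* point processes, hyperuniformity, quaternion determinants, fermions, random matrix theory

## 1. Introduction

The bulk eigenvalues of the Gaussian unitary ensemble (GUE) and the ground-state positions of free fermions on a line form the same point process, the sine process. Torquato, Scardicchio and Zachary [1] used the fermionic description to carry this process to $\mathbb R^d$. At unit density, which we assume throughout, their "Fermi-sphere" process is determinantal with kernel

$$H(x)=\frac1{|\mathcal B_F|}\int_{\mathcal B_F}\exp(\mathrm i\,k\cdot x)\,dk. \tag{1}$$

Here $\mathcal B_F$ is the centered ball of volume $(2\pi)^d$, whose radius we call $K$. This paper asks whether the Gaussian symplectic ensemble (GSE) can be carried along in a similar way without singling out a direction in space.

The correlation functions of the GSE are quaternion determinants [2,3]. With $s(x)=\sin(2\pi x)/(2\pi x)$, its bulk kernel can be written as

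$$\begin{pmatrix}s(x)&s'(x)\\ \int_0^xs&s(x)\end{pmatrix}=\frac1{4\pi}\int_{-2\pi}^{2\pi}\exp[\nu(k)\,kx]\,dk,\qquad \nu(k)=\begin{pmatrix}0&-k\\1/k&0\end{pmatrix}. \tag{2}$$

Two changes therefore turn (1) into (2). The imaginary unit becomes a square root of $-1$ that is *odd* in $k$, and the volume of the Fermi ball is doubled. In two and three dimensions such a square root is at hand: the direction $k/|k|$ itself, read as a pure quaternion.

Earlier work has established the Fermi sphere as an extremal model. Biscio and Lavancier [4] showed that it is the most repulsive determinantal process with a real translation-invariant kernel. The Weyl–Heisenberg ensembles [5], which include the Ginibre process, have smaller number variance, but they live in even dimensions; see also the review [6]. Gouraud, Le Doussal and Schehr [7] computed the cavity probability of the Fermi sphere by a partial-wave expansion.

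Quaternion kernels have been studied separately. Kargin [8] proved an existence theorem and gave nonstationary examples in $\mathbb R^4$. Discrete models appear in the work of Kenyon [9] and of Kassel and Lévy [10]. To our knowledge, it has not been asked which quaternion processes are *motion invariant*, that is, have a law invariant under translations and proper rotations.

We obtain four results, all for Hermitian kernels with real quaternion values.

- **(A)** The choice $\nu(k)=k/|k|$ gives a motion-invariant, nondeterminantal process for $d=2,3$, which is chiral for $d=3$. Its number variance is asymptotically $2^{-1/d}$ times that of the Fermi sphere. At $d=1$ this factor is the familiar ratio between the GSE and the GUE.
- **(B)** For $d\ge3$ we find all motion-invariant processes with real-analytic kernels. For $d\ge4$ each of them is determinantal.
- **(C)** Among continuous translation-invariant kernels, the factor $2^{-1/d}$ is optimal for every $d\ge2$. For $d=3$ there are exactly two motion-invariant optimizers, and for $d\ge4$ there are none.
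- **(D)** For $d=3$ we determine the cavity probability of the new process exactly and to leading order at large radius.

Section 2 collects background material, and Section 3 constructs the new processes. Sections 4, 5 and 6 prove (B), (C) and (D), respectively. Section 7 discusses the results and their limits. The Appendix completes the proof of (A).

## 2. Background on Quaternion Point Processes

### 2.1. Definitions

We identify $\mathbb R^3$ with the pure quaternions, so that $pq=-p\cdot q+p\times q$, and we regard $\mathbb R^2$ as a plane in $\mathbb R^3$. A *Hermitian quaternion kernel* is a continuous quaternion-valued function with $Q(y,x)=\overline{Q(x,y)}$ and $Q(x,x)=1$. The associated process, if it exists, has the $n$-particle densities

$$\rho_n(x_1,\dots,x_n)=\sum_{\sigma\in S_n}\operatorname{sgn}\sigma\prod_{\text{cycles }(a\,b\,\cdots\,c)\text{ of }\sigma}\operatorname{Re}\,[Q(x_a,x_b)\cdots Q(x_c,x_a)]. \tag{3}$$

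This is the quaternion determinant [2], which equals the product of the $n$ real eigenvalues of the matrix $[Q(x_i,x_j)]$. For real $Q$ it is the ordinary determinant. It is unchanged by a *gauge transformation* $Q(x,y)\mapsto g(x)Q(x,y)g(y)^{-1}$ with $|g|=1$.

Representing a pure quaternion $p$ by $-\mathrm i\,p\cdot\boldsymbol\sigma$, with $\boldsymbol\sigma$ the Pauli matrices, makes $Q$ the kernel of an operator $\mathcal Q$ on $L^2(\mathbb R^d;\mathbb C^2)$. For bounded $f$ of compact support, the Fredholm Pfaffian identity [8,11] reads

$$\Big(\mathbb E\prod_i[1+f(x_i)]\Big)^2=\det(1+f\mathcal Q). \tag{4}$$

The process exists if and only if $0\le\mathcal Q\le1$. For sufficiency, Theorem 1.3 of [8] states that a kernel $\sum_j\lambda_ju_j(x)\overline{u_j(y)}$, with orthonormal quaternion functions $u_j$ and summable $\lambda_j\in[0,1]$, defines a process. By Mercer's theorem this applies on every ball. The resulting laws are unique and consistent because $0\le\rho_n\le1$.

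For necessity, nonnegative principal minors force $\mathcal Q\ge0$. An eigenvalue $\lambda>1$ on some ball would make the right side of (4) vanish for $f=-1/\lambda$ on that ball, although the left side is positive.

### 2.2. Structure Factor and Number Variance

Suppose that the kernel is translation invariant. By Bochner's theorem it has a $2\times2$ symbol $M$:

$$Q(x-y)=\frac1{(2\pi)^d}\int M(k)\exp[\mathrm ik\cdot(x-y)]\,dk,\qquad 0\le M\le1,\qquad \int\operatorname{tr}M=2(2\pi)^d .$$

The pair correlation function is $g_2=1-|Q|^2$. Plancherel's theorem gives the structure factor

$$S(q)=\frac1{2(2\pi)^d}\int\operatorname{tr}(M-M^2)\,dk+\frac1{4(2\pi)^d}\int\operatorname{tr}\,[M(k)-M(k+q)]^2\,dk. \tag{5}$$

Thus the process is hyperuniform, meaning $S(0)=0$, exactly when $M$ is a projection almost everywhere.

Let $\bar S(k)$ be the average of $S$ over the sphere of radius $k$, and define the *slope*

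$$\mu=\liminf_{k\to0}\bar S(k)/k.$$

We write $\mu_F$ for the slope of the Fermi-sphere process. If $s_d$ is the area of the unit sphere, the number variance in a ball of radius $R$ is

$$\sigma^2(R)=s_dR^d\int_0^\infty\bar S(k)J_{d/2}(kR)^2\,\frac{dk}{k}.$$

Since $0\le S\le1$ and $\int_0^TJ_{d/2}^2\sim\pi^{-1}\ln T$, it follows that

$$\liminf_{R\to\infty}\frac{\sigma^2(R)}{R^{d-1}\ln R}\ge\frac{s_d}{\pi}\mu. \tag{6}$$

Whenever $\bar S(k)/k$ converges, the limit exists and equality holds.

## 3. New Point Processes in $\mathbb R^2$ and $\mathbb R^3$ and Their Connection to Helical Fermions

### 3.1. "Weyl-Sphere" Point Processes

Let $\mathcal B$ be the centered ball of radius $K_W=2^{1/d}K$, so that $|\mathcal B|=2(2\pi)^d$. Let $\nu(k)$ be a measurable odd function whose values are unit pure quaternions. Following (2), set

$$Q(x)=\frac1{|\mathcal B|}\int_{\mathcal B}\big[\cos(k\cdot x)+\nu(k)\sin(k\cdot x)\big]\,dk. \tag{7}$$

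This is a Hermitian quaternion kernel. The matrices $\Pi_\pm=(1\mp\mathrm i\nu)/2$ are orthogonal projections of rank one, and the integrand equals $\Pi_+\exp(\mathrm ik\cdot x)+\Pi_-\exp(-\mathrm ik\cdot x)$. Oddness gives $\Pi_-(-k)=\Pi_+(k)$, so the symbol is $M=1_{\mathcal B}\Pi_+$. Hence (7) defines a hyperuniform point process.

For $d=2,3$, take $\nu(k)=k/|k|$. Rotating $x$ then conjugates $Q(x)$ by a constant unit quaternion, so the process is motion invariant. Writing $x=re$ with $|e|=1$, and $t=K_Wr$, we find

$$Q=s+v\,e,\qquad s=2^{d/2}\Gamma(1+\tfrac d2)\frac{J_{d/2}(t)}{t^{d/2}},\qquad v=\frac{2^{d/2}\Gamma(1+\frac d2)}{t^d}\int_0^ty^{d/2}J_{d/2}(y)\,dy. \tag{8}$$

We call this the "Weyl-sphere" process for the following reason. The operator $\mathcal Q$ projects onto the spin-$\frac12$ states of a single helicity with $|k|\le K_W$, as for one band of Weyl fermions. The positions of free fermions filling these states have generating functional $\det(1+f\mathcal Q)$. By (4), they are distributed as the union of *two independent copies* of our process.

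### 3.2. Pair Statistics

For the kernel (7), equation (5) becomes

$$S(q)=\frac{|\mathcal B\,\triangle\,(\mathcal B-q)|}{2|\mathcal B|}+\frac1{4|\mathcal B|}\int_{\mathcal B\cap(\mathcal B-q)}|\nu(k)-\nu(k+q)|^2\,dk. \tag{9}$$

The first term is the Fermi-sphere structure factor with $K$ replaced by $K_W$.

For any $d\ge2$, let $\nu=k'/|k'|$, where $k'$ consists of the first $\min(d,3)$ coordinates of $k$. Then $|\nu(k)-\nu(k+q)|\le2\min(1,|q|/|k'|)$. The second term of (9) is therefore $O(|q|^2\ln(1/|q|))$, and

$$S(q)\sim2^{-1/d}\mu_F|q|\qquad(q\to0). \tag{10}$$

By (6), the number variance is asymptotically $2^{-1/d}$ times that of the Fermi sphere.

In three dimensions the formulas are elementary:

$$s=\frac{3(\sin t-t\cos t)}{t^3},\qquad v=\frac{3(2-2\cos t-t\sin t)}{t^3}. \tag{11}$$

Thus $g_2=\frac{11}{80}t^2+O(t^4)$ at small distances and $g_2=1-9t^{-4}+O(t^{-5})$ at large distances. Unlike that of the Fermi sphere, the leading tail does not oscillate.

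To evaluate $S$, use units with $K_W=1$ and the coordinates $u=|k|+|k+q|$ and $w=|k|-|k+q|$. Writing $q$ for $|q|$, we obtain for $q\le2$

$$1-S=\frac3{8q}\int_0^{\min(q,2-q)}\!dw\int_q^{2-w}(u^2-q^2)\,du=\begin{cases}1-\frac34q-\frac12q^2+\frac{13}{32}q^3,&q\le1,\\[1mm] \dfrac{(2-q)^3(2+3q)}{32q},&1\le q\le2,\end{cases}$$

and $S=1$ for $q\ge2$.

The Coulomb energy per particle in a neutralizing background is $-\pi^{-1}\int_0^\infty(1-S)\,dq$. Here it equals $-(1+2\ln2)K_W/(4\pi)$; the same integral occurs in the exchange energy of the relativistic electron gas [12]. This energy lies below the Fermi-sphere value $-3K/(4\pi)$, since $2^{1/3}(1+2\ln2)=3.0065\ldots$

### 3.3. "Weyl-Shells" Point Processes in $\mathbb R^3$

The two helicities can be filled independently. With $\nu=k/|k|$, let

$$M(k)=f_+(|k|)\,\Pi_+(k)+f_-(|k|)\,\Pi_-(k),\qquad 0\le f_\pm\le1,\qquad\int(f_++f_-)\,dk=2(2\pi)^3. \tag{12}$$

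As above, the kernel has the form $s(r)+v(r)e$ with $s,v$ real, and it defines a motion-invariant process. Conversely, if a kernel of this form defines a process, its symbol is rotation covariant. In particular $M(k)$ commutes with rotations about $k$, so it has the form (12).

The process is hyperuniform exactly when both $f_\pm$ are indicator functions. We then call it a "Weyl-shells" process. The Fermi-shells processes of [1] have $f_+=f_-$.

## 4. Classification of Motion-Invariant Processes

We now prove the following statement, in which no symmetry is assumed of the kernel itself.

**(B)** *Let $d\ge3$, and suppose that a motion-invariant process has a real-analytic Hermitian quaternion kernel. If $d\ge4$, the kernel is gauge equivalent to a real function of $|x-y|$, so the process is determinantal. If $d=3$, it is gauge equivalent to a kernel with symbol (12).*

### 4.1. A Gauge Field from the Three-Particle Density

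With $Q_{ij}=Q(x_i,x_j)$, equation (3) gives

$$\rho_2=1-|Q_{12}|^2,\qquad \rho_3=1-|Q_{12}|^2-|Q_{23}|^2-|Q_{31}|^2+2\operatorname{Re}(Q_{12}Q_{23}Q_{31}).$$

Hence $|Q(x,y)|$ depends only on $|x-y|$. The unit quaternion $U=Q/|Q|$ is analytic for small $|x-y|$, and

$$\tau(x,y,z)=\operatorname{Re}\,[U(x,y)U(y,z)U(z,x)]$$

is invariant under motions.

Let $\partial_\xi$ be the derivative in direction $\xi$, acting on the first argument of $U$. Define the pure quaternions

$$A_\xi(x)=-\partial_\xi U(x,y)|_{y=x},\qquad \alpha_\xi(x,z)=\partial_\xi U(x,z)\,U(x,z)^{-1}+A_\xi(x),$$

$$F_{\xi\eta}=\partial_\xi A_\eta-\partial_\eta A_\xi+2A_\xi\times A_\eta .$$

The field $A$ is a quaternionic Berry connection, as in [13]. Its curvature is $F$, and its covariant derivative is $\nabla_\xi f=\partial_\xi f+2A_\xi\times f$. A gauge transformation conjugates $\alpha$, $F$ and the covariant derivatives of $F$ by $g(x)$.

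For $y=x+\varepsilon\xi$, the product defining $\tau$ is $1+\varepsilon\alpha_\xi+O(\varepsilon^2)$. A unit quaternion $u$ satisfies $1-\operatorname{Re}u=|u-1|^2/2$, so

$$1-\tau(x,x+\varepsilon\xi,z)=\tfrac12\varepsilon^2|\alpha_\xi(x,z)|^2+O(\varepsilon^3). \tag{13}$$

The quadratic form $\xi\mapsto|\alpha_\xi(z+re,z)|^2$ is therefore invariant under rotations fixing $e$. From now on $e,\xi$ denote orthonormal vectors, and $\alpha$ is evaluated at $(z+re,z)$. Since $d\ge3$,

$$|\alpha_e|^2=\gamma(r),\qquad \alpha_e\cdot\alpha_\xi=0,\qquad|\alpha_\xi|^2=\beta(r), \tag{14}$$

where $\gamma$ and $\beta$ do not depend on $z,e,\xi$. Our analysis of $U$ uses only (14), analyticity and Hermitian symmetry.

Let $W(x,z)$ be parallel transport along the segment from $z$ to $x$. It solves $\frac d{dr}W(z+re,z)=-A_e(z+re)W$ with $W(z,z)=1$. Write

$$U(z+x,z)=W(z+x,z)\exp w(z;x),\qquad w=\sum_{m\ge2}w_m,$$

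where $w_m$ is a pure quaternion polynomial, homogeneous of degree $m$ in $x$. The series begins at $m=2$ by the definition of $A$. Hermitian symmetry gives

$$w(z;x)=-W(z,z+x)\,w(z+x;-x)\,W(z+x,z). \tag{15}$$

Expanding (15) shows that the lowest nonvanishing degree is odd, so $w_2=0$. It also shows that

$$w_4=\tfrac12\nabla_xw_3, \tag{16}$$

where $\nabla$ acts on the base point $z$.

In the radial (Fock–Schwinger) gauge centered at $z$, we have $W(\cdot,z)=1$, $A_e(z+re)=0$ and $A_\xi(z+re)=r^{-1}\int_0^ruF_{e\xi}(z+ue)\,du$. In that gauge,

$$\begin{aligned}\alpha_e&=3r^2w_3(e)+O(r^3),\\ \alpha_\xi&=\frac r2F_{e\xi}+\frac{r^2}3\nabla_eF_{e\xi}+\frac{r^3}8\nabla_e^2F_{e\xi}+\partial_\xi(w_3+w_4)(re)+O(r^4),\end{aligned} \tag{17}$$

with all coefficients evaluated at $z$. By (14), $|F_{e\xi}(z)|$ is independent of $z,e,\xi$. We treat separately the cases in which this constant is nonzero and zero.

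### 4.2. Nonzero Curvature

First let $d=3$. The linear map $\xi\times\eta\mapsto F_{\xi\eta}(z)$ is a nonzero constant, possibly negative, times a rotation depending analytically on $z$. Since $\mathbb R^3$ is simply connected, this rotation lifts to a gauge transformation. We may thus assume

$$F_{\xi\eta}=c\,\xi\times\eta,\qquad c\ne0 .$$

The relation $\alpha_e\cdot\alpha_\xi=0$ at order $r^3$ shows that $w_3(e)$ is parallel to $e$. The relation $|\alpha_e|^2=\gamma$ at order $r^4$ shows that its length is constant. By continuity, $w_3=p|x|^2x$ for a constant $p$.

Write $2A_\xi=\Omega\xi$, where $\Omega(z)$ is a $3\times3$ matrix. Then (16) and the definition of $\nabla$ give

$$w_4=\tfrac p2|x|^2\,\Omega x\times x,\qquad \nabla_eF_{e\xi}=c\,[(\Omega e\cdot\xi)\,e-(\Omega e\cdot e)\,\xi].$$

In particular,

$$\partial_\xi(w_3+w_4)(re)=pr^2\xi+\tfrac p2r^3(\Omega\xi\times e+\Omega e\times\xi).$$

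Constancy of $|F_{e\xi}|$ gives $F_{e\xi}\cdot\nabla_e^2F_{e\xi}=-|\nabla_eF_{e\xi}|^2$. Substituting in (17), we find that the coefficient of $r^4$ in $|\alpha_\xi|^2$ is

$$p^2-\frac{c^2}{72}\big[(\Omega e\cdot e)^2+(\Omega e\cdot\xi)^2\big]-\frac{pc}6\,\Omega e\cdot e-\frac{pc}2\,\Omega\xi\cdot\xi. \tag{18}$$

By (14), this is constant. Fix $\xi$ and let $e$ run around the unit circle in $\xi^\perp$. As functions of the angle, $\Omega e\cdot e$ contains harmonics $0$ and $2$, while $\Omega e\cdot\xi$ contains only harmonic $1$. The fourth harmonic of (18) comes from $(\Omega e\cdot e)^2$ alone, so $\Omega e\cdot e$ is constant on the circle. The second harmonic then comes from $(\Omega e\cdot\xi)^2$ alone, so $\Omega e\cdot\xi=0$.

This holds for every orthonormal pair, so $\Omega$ is scalar. Write $A_\xi=-a(z)\xi$. Its curvature is $(\partial_\eta a)\xi-(\partial_\xi a)\eta+2a^2\xi\times\eta$. Comparison with $c\,\xi\times\eta$ yields

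$$A_\xi=-a\xi,\qquad a\text{ constant},\qquad c=2a^2. \tag{19}$$

Now let $d\ge4$. For an orthonormal triple, consider the gauge-invariant number

$$\chi(e_1,e_2,e_3)=\nabla_{e_1}F_{e_1e_2}\cdot F_{e_3e_1},$$

evaluated at the origin. The kernel restricted to the span of the triple satisfies (14). Hence (19) applies to it and gives $\chi=2ac^2\ne0$. But $\chi$ is continuous and changes sign under $e_3\mapsto-e_3$, and the manifold of orthonormal triples is connected for $d\ge4$. This contradiction shows that *the curvature vanishes for $d\ge4$*.

### 4.3. Zero Curvature

If $F=0$, the radial gauge at the origin has $A=0$ and $W=1$ everywhere. If also $w\equiv0$, then $Q=|Q|$ near the diagonal. By analyticity, $Q$ is then everywhere a real function of $|x-y|$.

Otherwise, let $m$ be the lowest degree with $w_m\not\equiv0$. It is odd, and $\alpha_\eta=\partial_\eta w_m+O(r^m)$ for every direction $\eta$. The leading order of (14) shows that $|w_m(z;e)|$ is a constant $p>0$. It also shows that the map

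$$e\mapsto w_m(z;e)/p,\qquad S^{d-1}\to S^2,$$

stretches all tangent vectors by one constant factor. That factor is nonzero because the map is odd.

For $d\ge4$ this is impossible, since a linear map $\mathbb R^{d-1}\to\mathbb R^2$ cannot be injective. This proves (B) for $d\ge4$.

For $d=3$, comparison of Gauss curvatures shows that the factor is one. A local isometry of $S^2$ is the restriction of an orthogonal map, so

$$w_m(z;x)=p|x|^{m-1}P(z)x,\qquad P(z)\in O(3). \tag{20}$$

### 4.4. Completion of the Argument for $d=3$

Suppose that $U(z+re,z)=\exp[\theta(r)e]$ and $A_\xi=-a\xi$. Direct differentiation then gives

$$\alpha_e=(\theta'-a)\,e,\qquad\alpha_\xi=\Big(\frac{\sin2\theta}{2r}-a\Big)\xi+\frac{\sin^2\theta}r\,e\times\xi. \tag{21}$$

We show that $U$ must have this form. Fix $z$. Either (19) holds with $a\neq0$, or $a=0$ and (20) holds. In the latter case, a constant gauge transformation makes $w_m(z;x)=p|x|^{m-1}x$, where now $p\ne0$ has either sign.

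Suppose that $l\ge3$ is the first degree for which $w_l$ is not a constant multiple of $|x|^{l-1}x$. Let $\alpha^0$ be given by (21), with $\theta$ the polynomial obtained from $ar$ and the terms of $w$ of degree below $l$. Then

$$\alpha_e=\alpha_e^0+l\,r^{l-1}w_l(e)+O(r^l),\qquad\alpha_\xi=\alpha^0_\xi+r^{l-1}\partial_\xi w_l(e)+O(r^l).$$

If $a\ne0$, then $\alpha_e^0=O(r^2)$ and $\alpha^0_\xi=a^2r\,e\times\xi+O(r^2)$. The relation $\alpha_e\cdot\alpha_\xi=0$ at order $r^l$ gives $w_l(e)=h(e)e$ for a scalar function $h$. Consequently

$$|\alpha_e|=|\theta'-a+l\,r^{l-1}h(e)|+O(r^l).$$

The left side is independent of $e$, and $\theta'-a$ is either zero or of order lower than $r^{l-1}$. In the first case $|h|$ is constant, and in the second $h$ is. By continuity $h$ is constant in both cases, a contradiction.

If $a=0$, then $l>m$, and to leading order $\alpha_e^0=mp\,r^{m-1}e$ and $\alpha_\xi^0=p\,r^{m-1}\xi$. The first two relations of (14) at order $r^{m+l-2}$ give

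$$e\cdot w_l(e)=\text{constant},\qquad m\,e\cdot\partial_\xi w_l(e)+l\,\xi\cdot w_l(e)=0.$$

Differentiating the first along $\xi$ and substituting in the second yields $(l-m)\,\xi\cdot w_l(e)=0$. Again $w_l(e)$ is a constant multiple of $e$, a contradiction.

It remains to compare different base points. If $a\ne0$, the relation $(\theta'-a)^2=\gamma$ fixes the analytic function $\theta-ar$ up to sign. By continuity, $\theta$ is independent of $z$.

If $a=0$, return to the gauge of (20). We have shown that $w(z;re)=\theta(r)P(z)e$, with $\theta'=\sqrt\gamma$ for small $r$. Equation (15) gives $P(z+re)e=P(z)e$ for small $r$, and hence for all $r$. Therefore

$$P(z)(x-z)-P(z')(x-z')=P(x)(z'-z)$$

for all $x,z,z'$. The right side is bounded in $x$, so $P(z)=P(z')$. A constant gauge transformation reduces $P$ to $\pm1$.

In all cases $Q$ is now translation invariant and rotation covariant near the diagonal. Analyticity extends both identities to all pairs of points. Thus $Q=s(r)+v(r)e$, and Section 3.3 completes the proof of (B).

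## 5. Sharp Bound on the Number Variance

We next show that the improvement in (10) is the largest possible.

**(C)** *Let $d\ge2$. Every process with a continuous translation-invariant Hermitian quaternion kernel satisfies $\mu\ge2^{-1/d}\mu_F$, and equality occurs in every dimension. For $d\ge4$, no optimizer is motion invariant. For $d=3$, the motion-invariant optimizers are exactly the Weyl-sphere process and its mirror image.*

Attainment is (10). To prove the bound, we may assume $\mu<\infty$, so that $M$ is a projection almost everywhere. Let

$$D_j=\{k:\operatorname{tr}M(k)\ge j\},\qquad m_j=|D_j|/(2\pi)^d\qquad(j=1,2).$$

Then $m_1+m_2=2$. Any two projections satisfy $\operatorname{tr}(M-M')^2\ge|\operatorname{tr}M-\operatorname{tr}M'|$. Hence (5) gives

$$S(q)\ge\frac1{4(2\pi)^d}\sum_{j=1}^2|D_j\,\triangle\,(D_j-q)|. \tag{22}$$

Equality holds for the Fermi sphere, where $D_1=D_2=\mathcal B_F$.

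For a set $D$ of finite measure, $|D\triangle(D-\varepsilon e)|/\varepsilon$ has a limit, possibly infinite, as $\varepsilon\downarrow0$. The average of this limit over directions $e$ is a dimensional constant times the perimeter of $D$ [14]. Fatou's lemma and the isoperimetric inequality therefore yield

$$\mu\ge\tfrac12\big(m_1^{1-1/d}+m_2^{1-1/d}\big)\mu_F\ge2^{-1/d}\mu_F. \tag{23}$$

Equality requires that $D_2$ be null and that $D_1$ be a ball. An optimizer thus has a compactly supported symbol and hence an analytic kernel. If it is motion invariant and $d\ge3$, statement (B) applies.

For $d\ge4$ the process then has a real radial kernel. For that kernel $D_1=D_2$, so (23) gives $\mu\ge\mu_F$, a contradiction.

For $d=3$ it has a symbol of the form (12). Applying the equality conditions to this symbol gives the kernel (7) with $\nu(k)=\epsilon(|k|)\,k/|k|$ and $\epsilon=\pm1$. The first term of (9) already contributes the full slope $2^{-1/3}\mu_F$. The second must therefore be $o(|q|)$ along a sequence of radii $|q|\to0$, in every direction by isotropy.

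Where $\epsilon(|k|)\ne\epsilon(|k+q|)$ and $|k|>|q|$, the integrand in (9) is at least $2$. So the difference quotients of $\epsilon$ tend to zero in $L^1_{\rm loc}$ inside $\mathcal B$ along that sequence. The distributional gradient of $\epsilon$ vanishes, and $\epsilon$ is constant. Its two values give the Weyl-sphere process and its mirror image, which are distinct by the Appendix. This proves (C).

By (B), the bound and its equality cases for $d=3$ also hold among all motion-invariant processes with analytic Hermitian quaternion kernels.

## 6. Void Exclusion Probability in $\mathbb R^3$

Let $E_V(r)$ be the probability that a ball of radius $r$ contains no point of the Weyl-sphere process. As before, $t=K_Wr$.

### 6.1. Exact Determinantal Representation

Let $\mathcal P_0$ be the Paley–Wiener space of functions in $L^2(\mathbb R)$ with spectrum in $[-1,1]$. Let $\mathcal P_j$ be its subspace of functions vanishing to order at least $j$ at the origin. The entire functions

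$$\varphi_l(x)=\sqrt{\frac{2l+1}{2x}}\,J_{l+1/2}(x)=\sqrt{\frac{2l+1}\pi}\,\frac{x^l}{(2l+1)!!}+O(x^{l+2})$$

are, up to constants, the Fourier transforms of the Legendre polynomials. They form an orthonormal basis of $\mathcal P_0$, and those with $l\ge j$ span $\mathcal P_j$. For $x,y>0$, the projection onto $\mathcal P_j$ has kernel

$$H_j(x,y)=\frac{\sqrt{xy}}{2(x-y)}\big[J_{j+1/2}(x)J_{j-1/2}(y)-J_{j-1/2}(x)J_{j+1/2}(y)\big]. \tag{24}$$

Indeed, $H_0$ is the sine kernel, and the Bessel recurrence gives $H_j-H_{j+1}=\varphi_j\otimes\varphi_j$. This is the kernel of Nagao and Slevin [15]. It describes the sine process conditioned to have $j$ points at the origin. Let $G_j(t)=\det(1-H_j)_{L^2(0,t)}$ be its gap probability. We will show the following.

**(D)** *For the Weyl-sphere process in $\mathbb R^3$,*

$$E_V(r)=\prod_{j\ge1}G_j(t)^{\,j},\qquad\text{and}\qquad-\ln E_V(r)=\frac{31}{3840}\,t^4+O(t^3)\quad(t\to\infty). \tag{25}$$

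For the product formula we use partial waves, as in [7]. By (4), $E_V^2=\det(1-\mathcal Q\,1_{|x|<r}\,\mathcal Q)$. In momentum space, $1_{|x|<r}$ acts on reduced radial functions of orbital angular momentum $l$ through the kernel

$$\sqrt{kk'}\int_0^ru\,J_{l+1/2}(ku)J_{l+1/2}(k'u)\,du. \tag{26}$$

The spinor harmonics of total angular momentum $j-\frac12$ form $2j$ pairs. The members of a pair have $l=j-1$ and $l=j$, and they are exchanged, up to sign, by $\boldsymbol\sigma\cdot k/|k|$. Hence $\Pi_+$ selects one equal-weight combination from each pair.

In each of these $2j$ sectors, the operator is thus the mean of two kernels (26), restricted to $(0,K_W)$. This mean equals $rH_j(kr,k'r)$, since both expressions vanish at $r=0$ and have the same $r$-derivative. Taking the square root of the determinant proves the product formula.

### 6.2. Large-$r$ Behavior

Put $\delta_l=\ln(G_{l+1}/G_l)$. We bound each $\delta_l$ from above, and then use the known value of their sum to show that the bounds are sharp.

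The number $G_l$ is the determinant of the compression of $1_{\mathbb R\setminus(0,t)}$ to $\mathcal P_l$. Cramer's rule therefore gives

$$\exp\delta_l=\sup_{0\ne f\in\mathcal P_l}\frac{|\langle\varphi_l,f\rangle|^2}{\int_{\mathbb R\setminus(0,t)}|f|^2}. \tag{27}$$

In particular, $\delta_l$ is nonnegative and increases with $t$. If $f=c_lx^l+O(x^{l+1})$, the numerator equals $\pi(2l+1)!!\,(2l-1)!!\,|c_l|^2$.

For $b>0$, let $E=(-\infty,-b]\cup[t,\infty)$ and $\varrho=4bt/(b+t)$. The rational function $\phi$ defined by

$$\frac1{\phi(\zeta)}=\frac12\Big(\frac1t-\frac1b\Big)+\frac{\zeta+\zeta^{-1}}\varrho$$

maps the unit disk conformally onto $\mathbb C\setminus E$. It has $\phi(0)=0$ and $\phi'(0)=\varrho$, and its poles lie on the unit circle.

On $\mathbb C\setminus E$, the principal root $\omega(x)=\sqrt{(x+b)(t-x)}$ satisfies $\operatorname{Re}\omega\ge|\operatorname{Im}x|$, and $\operatorname{Re}\omega$ vanishes on $E$. Thus $f\exp(-\omega)$ is bounded there. The function

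$$\Psi=\big([f\exp(-\omega)]^2\circ\phi\big)\,\phi'$$

consequently belongs to the Smirnov class. The mean of $|\Psi|$ on the unit circle is $\pi^{-1}\int_E|f|^2$. A Smirnov-class function with integrable boundary values lies in $H^1$ [16, Theorem 2.11], so its Taylor coefficients are bounded by that mean. The coefficient of $\zeta^{2l}$ gives

$$\pi|c_l|^2\varrho^{2l+1}\le\exp(2\sqrt{bt})\int_E|f|^2.$$

Set $\lambda=l+\frac12$. By (27) and Stirling's formula, there is an absolute constant $C$ such that

$$\delta_l\le2\sqrt{bt}+2\lambda\,[\ln(2\lambda/\varrho)-1]+C.$$

For $y=\lambda/t\le1$, choose $b=tu^2$, where $u\in(0,1]$ solves $y=u(1+u^2)/2$. Then

$$\delta_l\le t\,\psi(\lambda/t)+C,\qquad\psi(y)=2u+2y\Big[\ln\frac{(1+u^2)^2}{4u}-1\Big]. \tag{28}$$

Since $\psi(1)=0$ and $\delta_l$ increases with $t$, the same bound holds for $\lambda>t$ if we put $\psi=0$ on $[1,\infty)$.

Differentiation gives $\psi'=2\ln[(1+u^2)^2/(4u)]$ and $d\psi'=(3u^2-1)\,du/y$. In particular, $\psi$ has bounded variation and $\psi'(1)=0$. Two integrations by parts yield

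$$\int_0^1y^n\psi\,dy=\frac1{(n+1)(n+2)}\int_0^1y^{n+1}(3u^2-1)\,du=\begin{cases}1/8,&n=0,\\31/1920,&n=2.\end{cases} \tag{29}$$

The terms with $l\ge3t$ are negligible. On $(0,t)$, $|\varphi_l|$ is bounded by its leading Taylor term, and hence by $\sqrt{2l+1}\,2^{-l}$. For large $t$ and $l\ge3t$, it follows that

$$\delta_l\le-\ln G_l\le2\int_0^tH_l(x,x)\,dx=O(2^{-l}).$$

In particular, $G_l\to1$ as $l\to\infty$.

The large-gap formula for the sine kernel [17] states that $-\ln G_0(t)=t^2/8+O(\ln t)$. Hence $\sum_l\delta_l=t^2/8+O(\ln t)$. By (28), the defects

$$\Delta_l=t\,\psi(\lambda/t)+C-\delta_l,\qquad l<3t,$$

are nonnegative. By (29) with $n=0$, their sum is $O(t)$. Therefore $\sum_{l<3t}l(l+1)\Delta_l=O(t^3)$, and

$$-\ln E_V=\sum_l\frac{l(l+1)}2\,\delta_l=\frac{t^4}2\int_0^1y^2\psi\,dy+O(t^3).$$

Equation (29) with $n=2$ completes the proof of (D).

## 7. Conclusions and Discussion

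The modification of the Fermi-sphere kernel that produces the GSE on the line has an isotropic Hermitian version in two and three dimensions. Within the class of analytic Hermitian quaternion kernels, nothing of the kind exists for $d\ge4$. There, every motion-invariant hyperuniform process is a Fermi-shells process, with an arbitrary measurable set of radii allowed. For $d=3$, every such process is a Weyl-shells process, and the smallest number variance is reached only by giving up mirror symmetry.

Different measures of uniformity rank the two spheres differently in $\mathbb R^3$. The Weyl sphere has an asymptotic number variance about 21% smaller and a slightly lower Coulomb energy. Its pair correlation, however, rises faster at the origin, with coefficient $0.218K^2$ against $0.2K^2$. Its cavity exponent is $0.02034\ldots(Kr)^4$, whereas the Fermi-sphere exponent obtained in [7] is $(Kr)^4/48=0.02083\ldots(Kr)^4$. Thus the process with the smaller density fluctuations has the more probable large cavities.

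The analogy with the GSE has limits. The kernel (2) is not Hermitian, and the Weyl sphere does not inherit its quartic repulsion. We have not classified non-Hermitian kernels, nonanalytic kernels or planar processes. In the plane, the Ginibre process escapes the bound (C) because its kernel is translation invariant only up to gauge. Whether the orthogonal ensemble has an isotropic counterpart is left open.

## Appendix. On the Chirality and Nondeterminantal Character of the Weyl-Sphere Process

We first show that for $d=3$ the density $\rho_4$ changes under the inversion $x_i\mapsto-x_i$. Take $K_W=1$ and write $Q(x)=s+ux$, with $s$ and $u$ regarded as functions of $T=|x|^2$. By (11),

$$s=1+s_1T+\cdots,\qquad u=u_0+u_1T+\cdots,\qquad s_1=-\tfrac1{10},\quad u_0=\tfrac14,\quad u_1=-\tfrac1{60}.$$

For pure quaternions, $\operatorname{Re}(pqr)=-\det(p,q,r)$. The sides of a triangle are coplanar, so only four-cycles contribute to the odd part of (3). That part is

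$$\det(x_1-x_2,\,x_2-x_3,\,x_3-x_4)\sum_{(a,b,c,d)}\operatorname{sgn}(a,b,c,d)\;u_{ab}u_{bc}u_{cd}\,s_{da},$$

where the sum runs over the orderings of $1,2,3,4$.

The six squared distances $T_{ab}$ of nondegenerate tetrahedra fill an open set, and the sum is analytic in them. The monomial $T_{12}T_{23}T_{34}$ arises only from the four cyclic shifts of $(1,2,3,4)$ and their reversals. Its coefficient is $2u_1^2(u_1-u_0s_1)\ne0$. The odd part therefore does not vanish, and the process is chiral.

We next show that for $d=2,3$ no complex kernel $L$, Hermitian or not, gives $\rho_n=\det[L(x_i,x_j)]$ for all $n\le3$. Suppose that one does, and put $\ell=L/|Q|$ near the diagonal. Then $\ell(x,y)\ell(y,x)=1$, and the products of $\ell$ around a triangle in its two orientations have sum $2\tau$. These products are therefore $\exp(\pm\mathrm i\vartheta)$, where $\cos\vartheta=\tau$.

The product over the four oriented faces of a quadruple equals one. Hence, for some choice of signs,

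$$\pm\vartheta_1\pm\vartheta_2\pm\vartheta_3\pm\vartheta_4\in2\pi\mathbb Z. \tag{A.1}$$

This is a closed condition, so it holds for all quadruples of small diameter even if the densities agree only almost everywhere.

Take $x=z+re$ and the quadruple $z,\ x,\ x+\varepsilon e,\ x+\varepsilon\xi$. By (13) and $\alpha(x,x)=0$, the four angles are, up to $o(\varepsilon)$,

$$\varepsilon|\alpha_e|,\qquad\varepsilon|\alpha_\xi|,\qquad\varepsilon|\alpha_e-\alpha_\xi|,\qquad0 .$$

Thus (A.1) forces $\alpha_e$ and $\alpha_\xi$ to be linearly dependent.

On the other hand, (8) shows that $\theta=\arctan(v/s)$ equals $r/3+7r^3/1620+O(r^5)$ for $d=2$, and $r/4+r^3/320+O(r^5)$ for $d=3$. By (21) with $a=\theta'(0)$, the vectors $\alpha_e$ and $\alpha_\xi$ are nonzero and orthogonal for small $r>0$. This contradiction completes the proof of (A).

## References

[1] Torquato S, Scardicchio A and Zachary C E, *Point processes in arbitrary dimension from fermionic gases, random matrix theory, and number theory*, 2008 J. Stat. Mech. P11019

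[2] Dyson F J, *Correlations between eigenvalues of a random matrix*, 1970 Commun. Math. Phys. **19** 235

[3] Mehta M L, 2004 *Random Matrices*, 3rd edn (Amsterdam: Elsevier)

[4] Biscio C A N and Lavancier F, *Quantifying repulsiveness of determinantal point processes*, 2016 Bernoulli **22** 2001

[5] Abreu L D, Pereira J M, Romero J L and Torquato S, *The Weyl–Heisenberg ensemble: hyperuniformity and higher Landau levels*, 2017 J. Stat. Mech. 043103

[6] Torquato S, *Hyperuniform states of matter*, 2018 Phys. Rep. **745** 1

[7] Gouraud G, Le Doussal P and Schehr G, *Hole probability for noninteracting fermions in a d-dimensional trap*, arXiv:2104.08574

[8] Kargin V, *On Pfaffian random point fields*, 2014 J. Stat. Phys. **154** 681, arXiv:1210.6603

[9] Kenyon R, *Spanning forests and the vector bundle Laplacian*, 2011 Ann. Probab. **39** 1983

[10] Kassel A and Lévy T, *Determinantal probability measures on Grassmannians*, 2022 Ann. Inst. H. Poincaré D **9** 659

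[11] Rains E M, *Correlation functions for symmetrized increasing subsequences*, arXiv:math/0006097

[12] MacDonald A H and Vosko S H, *A relativistic density functional formalism*, 1979 J. Phys. C **12** 2977

[13] Avron J E, Sadun L, Segert J and Simon B, *Chern numbers, quaternions, and Berry's phases in Fermi systems*, 1989 Commun. Math. Phys. **124** 595

[14] Galerne B, *Computation of the perimeter of measurable sets via their covariogram. Applications to random sets*, 2011 Image Anal. Stereol. **30** 39

[15] Nagao T and Slevin K, *Nonuniversal correlations for random matrix ensembles*, 1993 J. Math. Phys. **34** 2075

[16] Duren P L, 1970 *Theory of $H^p$ Spaces* (New York: Academic Press)

[17] Krasovsky I V, *Gap probability in the spectrum of random matrices and asymptotics of polynomials orthogonal on an arc of the unit circle*, 2004 Int. Math. Res. Not. **2004** 1249
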